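# Who Beats Whom in Three Body Games: Payoff Circulation, Correlated Equilibria and Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Replicator dynamics can cycle in triangles of 2x2 zero-sum and coordination games, and along a cycle each agent earns her equilibrium payoff in total. We ask who wins on the individual edges. We prove that on every cycle each zero-sum edge has a strict winner, who is determined by the payoff matrices alone. For three foes we determine exactly which correlated equilibria, as seen from the edges, are played by cycles. We also show that multiplicative weights with any fixed step size selects one explicit extremal equilibrium. The main tool is a covariance formula, derived from convex geometry, for network zero-sum games of any size.

## 1 Introduction

Learning dynamics in games often fail to converge, and the usual way to recover a prediction is to average over time. In network zero-sum games the averaged strategies approach the Nash equilibria, and the averaged joint play approaches the coarse correlated equilibria (Cai et al., 2016; Mertikopoulos et al., 2018). These results do not say which equilibrium is played, nor how an agent fares against any one of her neighbors.

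Nagarajan et al. (2018) introduced a setting in which this matters. Three agents sit on a triangle, and each edge is a 2x2 zero-sum game (**z**, foes) or coordination game (**c**, friends). They showed that **(z-z-z)** games with an interior equilibrium are periodic, and they found interior cycles in **(c-c-z)** games too.

The time average of a cycle is a Nash equilibrium. Call what an agent earns on an edge, beyond what that equilibrium pays her there, her *surplus*. Her surpluses add up to zero, so on a tree they would all vanish. A triangle leaves room for payoff to circulate. Does it, in which direction, and how much?

**Our Results and Techniques.** Payoff always circulates. Let $a_{ij}$ be the coefficient of $x_ix_j$ in the payoff of agent $i$. On every interior cycle of a friend-or-foe triangle,

$$\text{the surplus of } i \text{ against her foe } j \text{ is nonzero and has the sign of } -a_{ij}a_{jk}a_{ki},$$

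where $k$ is the third agent (Theorems 6 and 11). No change of initial condition, learning rate or regularizer lets the loser reverse this.

For **(z-z-z)** games we determine the possible amounts. The correlated equilibria with given interior marginals have one free covariance parameter $m$. Cycles realize every value strictly between its minimum and zero, and no others (Theorem 8). In discrete time, joint play converges to one explicit correlated equilibrium that attains this minimum, whatever the step size and the non-equilibrium start (Theorem 9).

The key observation is that covariances of play are second derivatives of the volume of a slice of a convex body, so Prékopa's theorem controls their sign. This works for any number of agents and actions. Averaged over an invariant shell, learning produces covariances *opposite* to those of a lottery over Nash equilibria (Theorem 4). In a triangle, each shell is a single orbit.

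## 2 Preliminaries

### 2.1 Polymatrix Games

Agent $i$ has actions $0,\dots,d_i$, and her mixed strategy is the vector $x_i\in\mathbb R^{d_i}$ of probabilities of actions $1,\dots,d_i$. Pure profiles $s$ are the vertices of the product of simplices. On the edge $\{i,j\}$ she receives

$$u^{ij}(x)=x_i^Ta_{ij}x_j+(\text{an affine function of }(x_i,x_j)).$$

We have $a_{ji}=-a_{ij}^T$ on a zero-sum edge and $a_{ji}=a_{ij}^T$ on a coordination edge. Let $A=(a_{ij})$, with zero blocks on the diagonal and on non-edges. The gradient of agent $i$'s total payoff in $x_i$ is $(Ax+c)_i$ for a constant vector $c$. An interior profile $q$ is a Nash equilibrium if and only if $Aq+c=0$.

A *triangle* has three agents, $d_i=1$, and $a_{ij}\neq0$ for all $i\ne j$. A distribution on pure profiles is a *correlated equilibrium* if no agent gains by deviating after seeing her own action.

### 2.2 Replicator Dynamics

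We study

$$\dot z=Ax+c,\qquad x_i=\nabla F_i(z_i).\tag{1}$$

Replicator dynamics is the case $F_i(z_i)=\ln(1+\sum_Re^{z_{iR}})$. We assume only that each $F_i$ is smooth with positive definite Hessian, and that $\nabla F_i$ maps $\mathbb R^{d_i}$ onto the open simplex. This allows unequal learning rates and other steep follow-the-regularized-leader dynamics.

For an interior equilibrium $q$ with preimage $z^q$, put

$$H_i^q(z_i)=F_i(z_i)-F_i(z_i^q)-q_i\cdot(z_i-z_i^q),\qquad H^q=\sum_iH_i^q.$$

For the replicator, $H_i^q=D_{\mathrm{KL}}(q_i\|x_i)$. The function $H^q\ge0$ is strictly convex, its sublevel sets are compact, and $\nabla H^q=x-q$. Along (1),

$$\dot H_i^q=\sum_j(x_i-q_i)^Ta_{ij}(x_j-q_j).\tag{2}$$

### 2.3 Joint Play and Surplus

For a distribution on pure profiles with mean $\bar x$, and for $i\neq j$, define the covariance and the surplus

$$C_{ij}=\mathrm E\,(s_i-\bar x_i)(s_j-\bar x_j)^T,\qquad J_{ij}=\mathrm E\,u^{ij}(s)-u^{ij}(\bar x)=\operatorname{tr}(a_{ij}^TC_{ij}).$$

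The *joint play* of a trajectory is the long-run time average of the product distributions $\bigotimes_ix_i(t)$. Its $C_{ij}$ is the time covariance of $x_i(t)$ and $x_j(t)$. A *cycle* is a nonconstant periodic orbit of (1). The following fact is standard.

**Lemma 1.** *On a cycle, $\bar x$ is an interior Nash equilibrium and $\sum_jJ_{ij}=0$ for every $i$.*

**Proof** Averaging (1) over a period gives $A\bar x+c=0$. Now average (2) with $q=\bar x$. ■

### 2.4 Convex Geometry

**Theorem 2** (Prékopa, 1973). *If $f:\mathbb R^k\times\mathbb R^l\to[0,\infty)$ is log-concave and $p\mapsto\int f(p,\xi)\,d\xi$ is finite, then the latter function is log-concave.*

**Theorem 3** (Brunn-Minkowski; see Gardner, 2002). *For nonempty compact convex $D_0,D_1\subset\mathbb R^2$ and $0\le t\le1$, areas satisfy $|(1-t)D_0+tD_1|^{1/2}\ge(1-t)|D_0|^{1/2}+t|D_1|^{1/2}$.*

## 3 Global Analysis of Edge Payoffs

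We first treat zero-sum networks of any size, and then each type of triangle.

### 3.1 Covariance Formula for Network Zero-Sum Games

Suppose that all edges are zero-sum, that $A\ne0$, and that there is an interior equilibrium $q$. Let $N=\ker A$ and $W=\operatorname{im}A=N^\perp$. The flow preserves each affine space $\zeta+W$, and by (2) it preserves $H^q$. A *shell* is a set

$$\Sigma=\{z\in\zeta+W:H^q(z)=h\},\qquad h>\min_{\zeta+W}H^q.$$

Changing $q$ changes $H^q$ by a constant on $\zeta+W$, so the family of shells does not depend on $q$. The minimizer of $H^q$ on $\zeta+W$ is the only rest point there, and every other point lies on a shell.

The divergence of (1) on $\zeta+W$ is $\operatorname{tr}(A\nabla^2H^q)=0$. Hence the flow preserves the probability measure

$$d\nu=\frac1Z\,\frac{d\sigma}{|\nabla_WH^q|}$$

on $\Sigma$. Here $\sigma$ is surface measure, $\nabla_W$ is the gradient along $W$, and $Z$ is the normalizing constant. Put $\rho_\Sigma=\int\bigotimes_ix_i\,d\nu$. By Birkhoff's ergodic theorem, joint play exists for $\nu$-almost every start, and its $\nu$-average is $\rho_\Sigma$.

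**Theorem 4.** *For every shell, the mean of $\rho_\Sigma$ is an interior Nash equilibrium. There is a symmetric positive semidefinite matrix $K$, with range exactly $\ker A$, such that the covariances of $\rho_\Sigma$ are*

$$C_{ij}=-K_{ij}\qquad\text{for all }i\ne j.$$

**Proof** Write $H=H^q$ and define

$$R(h,\zeta)=\int_W\big(h-H(\zeta+\xi)\big)_+\,d\xi .$$

Let $D=\{z\in\zeta+W:H(z)\le h\}$ and let $V$ be its volume. Since $\nabla_WH\ne0$ on $\Sigma$, the function $R$ is smooth near $(h,\zeta)$, with $R_h=V$ and $\nabla_\zeta R=-\int_D\nabla H$. For smooth $g$, differentiating an integral over a moving domain gives

$$\partial_h\int_Dg=Z\,\mathrm E_\nu g,\qquad\nabla_\zeta\int_Dg=\int_D\nabla g-Z\,\mathrm E_\nu[g\nabla H].$$

With $\bar x=\mathrm E_\nu x$ we obtain

$$R_{hh}=Z,\qquad\nabla_\zeta R_h=\nabla_\zeta V=-Z(\bar x-q),\tag{3}$$

$$\nabla^2_\zeta R=Z\,\mathrm E_\nu(x-q)(x-q)^T-\int_D\nabla^2H.\tag{4}$$

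Invariance of $\nu$ gives $A\bar x+c=\mathrm E_\nu\dot z=0$. So $\bar x$ is an interior equilibrium, and we now take $q=\bar x$.

Put $K=-\nabla_\zeta^2R/Z$. As $\nabla^2H$ is block diagonal, (4) gives $C_{ij}=-K_{ij}$ for $i\ne j$. Translating $\zeta$ along $W$ does not change $R$, so $KW=0$. It remains to show that $K$ is positive definite on $N$.

Fix $h_1>h$, and choose $\varepsilon>0$ with $\nabla^2H\succeq\varepsilon h_1I$ on $\{H\le h_1\}$. On the convex set $\{(h',z):H(z)<h'<h_1\}$, the second derivative of $\ln(h'-H)$ in a direction $(\lambda,v)$ is at most

$$-\frac{v^T\nabla^2H\,v}{h'-H}\le-\varepsilon|v|^2 .$$

Let $P$ be the orthogonal projection onto $N$. It follows that $(h'-H(z))_+\,e^{\varepsilon|Pz|^2/2}\,\mathbf 1_{h'<h_1}$ is log-concave. Substitute $z=\zeta+\xi$ and integrate over $\xi\in W$. By Theorem 2, $\ln R+\varepsilon|P\zeta|^2/2$ is concave near $(h,\zeta)$.

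Given $0\ne v\in N$, choose $\lambda$ so that the first derivative of $R$ in the direction $(\lambda,v)$ vanishes. This is possible because $R_h>0$. The mixed derivative in (3) is zero, so concavity in this direction reads

$$\frac ZR\,\big(\lambda^2-v^TKv\big)+\varepsilon|v|^2\le0 .$$

Hence $v^TKv>0$. ■

**Corollary 5.** *The following hold on every shell.*

*(a) If the Nash equilibrium is unique, all surpluses of $\rho_\Sigma$ vanish.*

*(b) If the set of Nash equilibria is not a product of sets of strategies, then a set of starts of positive $\nu$-measure has joint play outside the convex hull of the Nash equilibrium distributions.*

*(c) On a ring of an odd number $n$ of two-action agents with all $a_{i,i+1}\neq0$, the surpluses $J_{i,i+1}$ of $\rho_\Sigma$ are equal, nonzero, and of the sign of $-\prod_ia_{i,i+1}$.*

**Proof** (a) Here $N=0$, so $K=0$.

(b) For any Nash equilibrium $p$, the numbers $(p_i-q_i)\cdot(A(p-q))_i$ are nonnegative and sum to zero. So each fully mixed $q_i$ is a best response to $p$, which forces $A(p-q)=0$. Thus the equilibria are exactly the profiles in $q+N$.

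A lottery over equilibria therefore has $C_{ij}=K'_{ij}$, where $K'$, the covariance matrix of the random equilibrium, is positive semidefinite with range in $N$. If $\rho_\Sigma$ were such a lottery, $K+K'$ would be block diagonal with range $N$. Then $N$, and with it the equilibrium set, would be a product. So $\rho_\Sigma$ lies outside the convex hull, which is compact, and the joint plays that average to $\rho_\Sigma$ cannot almost all lie inside it.

(c) A skew-symmetric matrix of odd size is singular, and $Av=0$ reads $a_{i,i+1}v_{i+1}=a_{i-1,i}v_{i-1}$. As $n$ is odd, $N$ is spanned by one vector $v$ with no zero entry. The number $b=a_{i,i+1}v_iv_{i+1}$ is independent of $i$, and $b^n=\prod_i a_{i,i+1}\prod_i v_i^2$. Since $K=\kappa vv^T$ with $\kappa>0$, we get $J_{i,i+1}=-\kappa b$. ■

### 3.2 Z-Z-Z Game

Consider a **(z-z-z)** triangle with an interior equilibrium, and put $\Pi=a_{12}a_{23}a_{31}$.

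**Theorem 6.** *On every cycle, $J_{12}=J_{23}=J_{31}$, and this common value $J$ satisfies $J\,\Pi<0$.*

**Proof** Here $\dim W=2$, so a shell is an invariant closed curve without rest points. The shells are therefore exactly the cycles, and $\rho_\Sigma$ is the joint play of the cycle $\Sigma$. Apply Corollary 5(c). ■

To find the possible values of $J$ we use a normal form. The kernel of $A$ is spanned by $v=(a_{23},a_{31},a_{12})$. Fix an interior equilibrium $q$ and put $w_i=v_i(z_i-z_i^q)$ and $y_i=(x_i-q_i)/v_i$. Then

$$\dot w=\Pi\,(y_2-y_3,\ y_3-y_1,\ y_1-y_2),\tag{5}$$

and the invariant planes are $w_1+w_2+w_3=\ell$.

On pure profiles, $Y_i=(s_i-q_i)/v_i$ takes a positive value $\beta_i$ and a negative value $-\alpha_i$. Rename the corresponding actions $+$ and $-$. These names, and the differences $Y_i-Y_j$, do not depend on $q$. Agent $i$ plays $+$ with probability $(y_i+\alpha_i)/(\alpha_i+\beta_i)$.

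Write $H_i^q=G_i(w_i)$. Then $G_i(0)=G_i'(0)=0$, and $G_i'(w_i)=y_i$ increases from $-\alpha_i$ to $\beta_i$. Define

$$\mu(q)=\min\left\{\frac{\alpha_1\alpha_2\alpha_3+\beta_1\beta_2\beta_3}{\sum_i(\alpha_i+\beta_i)},\ \ \min_{i<j}\alpha_i\alpha_j,\ \ \min_{i<j}\beta_i\beta_j\right\}.$$

**Lemma 7.** *A distribution with mean $q$ is a correlated equilibrium if and only if $\mathrm EY_1Y_2$, $\mathrm EY_2Y_3$ and $\mathrm EY_3Y_1$ have a common value $m$. In that case $J=\Pi m$ and $m\ge-\mu(q)$. The inequality is strict under full support. It is an equality if $+++$ and $---$ both have probability zero, or if some two agents never both play $-$.*

**Proof** The advantage of action 1 for agent $i$ is $g_i=(A(s-q))_i$, and $\mathrm Eg_i=0$. So both of her incentive constraints are equivalent to $\mathrm E(s_i-q_i)g_i\ge0$. These three quantities are $\Pi\,\mathrm EY_1(Y_2-Y_3)$ and its cyclic shifts. They sum to zero, so they are all nonnegative exactly when they all vanish. Also $J_{12}=a_{12}v_1v_2m=\Pi m$.

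The bounds come from the expectations of nonnegative functions:

$$\mathrm E(Y_i+\alpha_i)(Y_j+\alpha_j)=m+\alpha_i\alpha_j,\qquad\mathrm E(\beta_i-Y_i)(\beta_j-Y_j)=m+\beta_i\beta_j,$$

$$\mathrm E\Big[\prod_i(Y_i+\alpha_i)+\prod_i(\beta_i-Y_i)\Big]=m\sum_i(\alpha_i+\beta_i)+\prod_i\alpha_i+\prod_i\beta_i .$$

These functions are positive exactly when, respectively, $i$ and $j$ both play $+$, both play $-$, and all three agents agree. The claims follow. ■

The pair $(q,m)$ determines all two-agent marginals, and hence all edge payoffs. The next theorem lists the pairs that cycles produce.

**Theorem 8.** *For every interior equilibrium $q$ and every $h>0$ there is exactly one cycle $\gamma_h$ with time average $q$ and $H^q=h$. Its joint play is a correlated equilibrium, and its parameter $m(h)$ satisfies*

$$\{m(h):h>0\}=(-\mu(q),\,0).$$

*Moreover, $-\mu(q)$ is the least value of $m$ among correlated equilibria with mean $q$.*

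**Proof** *Existence and uniqueness.* The cycles with $H^q=h$ are the boundaries of the nondegenerate sections of the body $\{H^q\le h\}$ by the planes $\sum w_i=\ell$. By (3), such a cycle has average $q$ if and only if $\ell$ is a critical point of the section's area $V(h,\ell)$.

The body is strictly convex, so a proper Minkowski combination of two different sections lies in the relative interior of the intermediate section. By Theorem 3, $V(h,\cdot)^{1/2}$ is strictly concave. It vanishes at the ends of its interval, so it has exactly one critical point $\ell(h)$.

Since $\partial_\ell V$ is continuous and changes sign at $\ell(h)$, the function $\ell(h)$ is continuous. By Lemmas 1 and 7, the joint play of $\gamma_h$ is a correlated equilibrium. The function $m(h)$ is continuous and tends to $0$ as $h\to0$. Joint play has full support, so Lemma 7 and Theorem 6 give $-\mu(q)<m(h)<0$. It now suffices to find a sequence of values of $h$ along which joint play converges to a distribution with $m=-\mu(q)$.

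*Large cycles.* Let $h\to\infty$ along a sequence on which joint play converges to some $\rho$, the number $\ell=\ell(h)$ has constant sign, and $\ell/h\to\theta\in[-\infty,\infty]$. Then $\rho$ is a correlated equilibrium with mean $q$.

The substitution $(w,y)\mapsto(-w,-y)$ preserves (5) and exchanges $\alpha$ with $\beta$, so we may assume $\ell\ge0$. After a cyclic relabeling, $\beta_3=\max_i\beta_i$.

Fix $\varepsilon>0$. There is an $M$ such that an agent who plays $+$ with probability at least $\varepsilon$ has $w_i\ge-M$, and one who plays $-$ with probability at least $\varepsilon$ has $w_i\le M$. Call a pure profile *active* at a point of $\gamma_h$ if it has probability at least $\varepsilon$ there.

If $---$ is active, then $\ell\ge0$ forces $|w_i|\le2M$ for all $i$, which is impossible for large $h$. As $\varepsilon$ is arbitrary, $\rho(---)=0$.

*Case $\theta<1/\beta_3$.* If $+++$ is active, then $h=\sum G_i(w_i)\le\beta_3\ell+O(M)$, which is impossible for large $h$. So $\rho(+++)=0$.

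*Case $\theta\ge1/\beta_3$.* Suppose $--+$ is active. Then $w_3\ge\ell-2M\to\infty$, so $G_3(w_3)\ge h-o(h)$. Thus $G_1(w_1)=o(h)$ and $|w_1|=o(h)$, uniformly over such points. At these points we also have $y_3=\beta_3-o(1)$ and $y_2\le\beta_2-\varepsilon(\alpha_2+\beta_2)$. By (5), $|\dot w_1|$ is bounded below there by a positive constant. On a strictly convex curve $w_1$ takes each value at most twice, so $--+$ is active for time $o(h)$ per period.

The period is at least a constant times $h$. Indeed, each $y_i$ has average zero, so each $w_i$ vanishes somewhere on $\gamma_h$, and both $\dot w_i$ and $G_i'$ are bounded. It follows that $\rho(--+)=0$, so under $\rho$ agents 1 and 2 never both play $-$.

In either case Lemma 7 shows that $\rho$ has $m=-\mu(q)$. ■

No cycle attains the extreme value, but the discrete-time algorithm does. Consider $z^{t+1}=z^t+\eta(Ax^t+c)$ with fixed $\eta>0$. For the replicator's $F_i$ this is multiplicative weights. Let $\rho_*$ give probability zero to $+++$ and $---$. To a profile in which $i$ disagrees with both $j$ and $k$, let it give probability proportional to

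$$\frac1{(Y_i-Y_j)(Y_i-Y_k)}.\tag{6}$$

This distribution depends only on the game.

**Theorem 9.** *For every $\eta>0$ and every non-equilibrium start, discrete-time joint play converges to $\rho_*$. The mean $q_*$ of $\rho_*$ is an interior Nash equilibrium, and $\rho_*$ is a correlated equilibrium with $m=-\mu(q_*)$.*

**Proof** A step preserves $\ell$ and is orthogonal to $\nabla H^q$. By strict convexity it increases $H^q$, by an amount bounded below on every compact subset of the plane that avoids the rest point. Hence $|w^t|\to\infty$.

Let $\Gamma_i(w_i)=\max(\beta_iw_i,-\alpha_iw_i)$, $\Gamma=\sum_i\Gamma_i$ and $r_t=\Gamma(w^t)$. Interpolate the orbit linearly. The paths $\tau\mapsto w^{t+r_t\tau}/r_t$ are uniformly Lipschitz. Let $U$ be any locally uniform limit of them along a sequence $t\to\infty$. Then $\sum U_i=0$ and $\Gamma(U(0))=1$.

Wherever $U_i\ne0$, agent $i$'s strategy converges to the pure action given by the sign of $U_i$. So $\dot U_1=\eta\Pi(Y_2-Y_3)$ wherever $U_2U_3\ne0$, and cyclically. If $U_1=0$ and $U\ne0$, then $U_2U_3<0$, so $U_1$ crosses zero at nonzero constant speed. The same holds for the other coordinates. Between crossings the velocity is constant, nonzero, and orthogonal to $Y=\nabla\Gamma$.

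Thus $U$ runs around the hexagon $\{\Gamma=1,\ \sum U_i=0\}$, whose vertices are $(e_i-e_j)/(\beta_i+\alpha_j)$. On a side where $i$ disagrees with $j$ and $k$, the coordinate $U_j$ changes by $1/|Y_i-Y_j|$ at speed $\eta|\Pi||Y_i-Y_k|$. So the times spent on the sides are proportional to (6). Let $\tau_0$ be their sum.

This holds for every limit $U$. Therefore, as $t\to\infty$, average play over the $\lceil\tau_0r_t\rceil$ steps following $t$ tends to $\rho_*$, and $r_t$ changes over these steps by a factor $1+o(1)$. Cut time into consecutive windows of this kind. The ratio of successive lengths tends to one, so the last window is a vanishing fraction of the elapsed time. This proves convergence.

Over one lap, each $U_i$ and each $\Gamma_i(U_i)$ returns to its initial value. So under $\rho_*$ we have $\mathrm E(Y_2-Y_3)=0$ and $\mathrm EY_1(Y_2-Y_3)=0$, and cyclically. The first set of identities gives $q_*\in q+\mathbb Rv$, and $q_*$ is interior because all actions are used. Take $q=q_*$ and apply Lemma 7. ■

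### 3.3 C-C-Z Game

With two coordination edges the conserved function is no longer convex, and we need a different argument. It shows that two friends are correlated in the direction in which the third agent pushes them.

**Lemma 10.** *Let $\{j,k\}$ be a coordination edge of a triangle, and let $i$ be the third agent. On every cycle, $a_{ji}a_{ki}C_{jk}>0$.*

**Proof** Take $q=\bar x$. For $l\in\{j,k\}$ put $w_l=(z_l-z_l^q)/a_{li}$ and $y_l=a_{li}(x_l-q_l)$. Then $y_l=f_l(w_l)$, where $f_l'>0$ and $f_l(0)=0$. With $\kappa=a_{jk}/(a_{ji}a_{ki})$,

$$\dot w_j=x_i-q_i+\kappa y_k,\qquad\dot w_k=x_i-q_i+\kappa y_j.$$

So $\delta=w_j-w_k$ satisfies $\dot\delta=\kappa(y_k-y_j)$.

For each $\delta$, the equation $f_j(r+\delta)+f_k(r)=0$ has a unique solution $r$, which depends continuously on $\delta$. Put $\varphi(\delta)=f_j(r+\delta)=-f_k(r)$. Since $w_j-(r+\delta)=w_k-r$, monotonicity gives $(y_j-\varphi)(y_k+\varphi)\ge0$. Now

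$$y_jy_k=(y_j-\varphi)(y_k+\varphi)+\varphi^2+\varphi(\delta)\,\dot\delta/\kappa .$$

The last term is a time derivative and averages to zero. Hence the average of $y_jy_k$, which is $a_{ji}a_{ki}C_{jk}$, is nonnegative.

If it were zero, then $\varphi\equiv0$ and $y_jy_k\equiv0$ along the cycle. The first identity forces $r=\delta=0$, and the second then gives $w_j=w_k\equiv0$. The equation for $\dot w_j$ gives $x_i\equiv q_i$, so the orbit would be constant. ■

**Theorem 11.** *Let $\{i,j\}$ be the zero-sum edge of a* **(c-c-z)** *triangle, and let $k$ be the common friend. On every cycle, $J_{ij}\,a_{ij}a_{jk}a_{ki}<0$.*

**Proof** Lemma 1 gives $J_{ij}=-a_{ik}C_{ik}$. Therefore $J_{ij}\,a_{ij}a_{jk}a_{ki}=-a_{ik}^2\,(a_{ij}a_{kj}C_{ik})$, which is negative by Lemma 10 for the edge $\{i,k\}$. ■

### 3.4 C-C-C and Z-Z-C Games

These types have no interior cycles, so Theorems 6 and 11 cover all cases. To see this, recall that $J_{ji}=J_{ij}$ for friends and $J_{ji}=-J_{ij}$ for foes. When the number of zero-sum edges is even, following Lemma 1 around the triangle gives $J_{12}=-J_{12}$. All covariances of a cycle would then vanish, contrary to Lemma 10.

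## 4 Discussion of Results

### 4.1 z-z-z games

Let agent $i$ win $b_i>0$ from agent $i+1$ when their pennies match, and pay $b_i$ otherwise. At the uniform equilibrium every edge pays zero. By Theorem 8, on each cycle with this average all three matchers lose at the same rate, and the possible rates fill the interval

$$\left(0,\ \Big(\frac1{b_1}+\frac1{b_2}+\frac1{b_3}\Big)^{-1}\right).$$

Multiplicative weights attains the upper end.

For unit stakes and the replicator the rate is explicit. Symmetry gives $\ell(h)=0$, so $\prod x_i=\prod(1-x_i)=e^{-h}/8$ on $\gamma_h$. The three matchers together receive $3$ if all pennies agree and $-1$ otherwise. Hence $J=-(1-e^{-h})/3$.

Theorem 6 does not follow from regret inequalities alone. These are convex constraints satisfied by every Nash equilibrium, so they also admit lotteries over the equilibria $q+tv$. Such a lottery has $m=\operatorname{Var}(t)\ge0$, whereas every cycle has $m<0$.

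### 4.2 c-c-z games

The common friend in effect sides with the loser. By Lemma 1, the loser's friendship yields a surplus equal to her loss, and the winner's friendship yields a deficit of the same size. In the game of Figure 3(a) of Nagarajan et al. (2018), agent 3 beats agent 2 on every cycle.

### 4.3 Larger networks

On longer rings Corollary 5(c) can fail for individual orbits. For unit-stake Matching Pennies on a ring of five, the linearized replicator is $\dot z_j=z_{j+1}-z_{j-1}$. Its modes are $z_j=\cos(2\pi kj/5+\omega_kt)$ with $\omega_k=2\sin(2\pi k/5)$, $k=1,2$. The frequency ratio is irrational, so Lyapunov's center theorem gives small cycles near each mode. Their neighbor covariances have the signs of $\cos(2\pi/5)>0$ and $\cos(4\pi/5)<0$.

### 4.4 Related Work

The setting, the invariant planes and the periodicity of **(z-z-z)** games are due to Nagarajan et al. (2018). The conservation of divergence and volume comes from Hofbauer (1996), Piliouras and Shamma (2014) and Mertikopoulos et al. (2018).

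The closest result on joint play is by Piliouras and Schulman (2018). They show that each periodic orbit of their team games averages to a correlated equilibrium, whereas we determine which equilibria occur. Skoulakis et al. (2021) and Czechowski and Piliouras (2022) study time averages of total utility and of welfare. Bailey (2024) identifies the Nash equilibrium selected on average by unconstrained continuous-time gradient descent.

Monnot and Piliouras (2017) show that every coarse correlated equilibrium is the limit of some no-regret dynamics, and Ahunbay and Bichler (2025) give further linear constraints for gradient ascent. Our constraint is not convex. Cai et al. (2016) observed that equilibria of zero-sum polymatrix games need not be exchangeable, which is the hypothesis of Corollary 5(b).

Ensemble averages for Volterra systems go back to Kerner (1957). Theorem 4 is reminiscent of the negative association of independent log-concave variables conditioned on their sum (Joag-Dev and Proschan, 1983), which would apply to a mixture of all energies rather than to one orbit. The energy growth and outward rotation used in Theorem 9 follow Bailey and Piliouras (2018, 2019). We are not aware of an earlier use of section volumes to study game dynamics.

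## 5 Conclusion

In a cycling friend-or-foe triangle every agent earns her equilibrium payoff, yet every rivalry has a winner, fixed by a product of three payoff coefficients. For three foes we found the exact range of the winnings and the equilibrium selected in discrete time. For general zero-sum networks we showed that, on average over a shell, correlations arise only from multiple equilibria and are opposite to those of a lottery over them.

Two questions remain open. We have not shown that $m(h)$ is monotone for the replicator, which would make the cycle with given $(q,m)$ unique. We have also not determined the range of the three-way moment $\mathrm EY_1Y_2Y_3$, which does not affect payoffs.
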